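# When Is the Generalised Tweedie Formula Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion bridges can be learned by regressing against a Bismut–Elworthy–Li (BEL) score process, whose conditional mean is the bridge score for every choice of a weight. We ask whether the weight can be chosen so that the score process *equals* the score. Our weights may depend on the past of the path and on its endpoint, and they need no Skorokhod correction. For additive noise and a smooth drift that is linear up to a bounded term, the answer is yes. For state-dependent noise, the cut locus can force a positive lower bound on the variance of all such weights. This happens for Brownian motion on every closed manifold, for an open and dense set of metrics. On a closed manifold, a noiseless weight can exist only if $\pi_1=\pi_2=0$, and for compact rank-one symmetric spaces this condition is also sufficient. In particular, the round sphere $S^n$ admits one exactly when $n\ge3$.

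## 1. Introduction

Regression methods for conditioning a diffusion replace an unknown score by a random target with the correct conditional mean. The conditional variance of that target is noise which remains in the loss after the score has been learned perfectly.

**The Score Process.** For an elliptic diffusion $\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sigma_t(X_t)\,\mathrm dB_t$ with Jacobian $J_t=\nabla_{x_0}X_t$, the generalised Tweedie formula of Pidstrigach et al. (2025, Proposition 2.4) reads

$$\nabla_{x_0}\log p(X_T=y\mid X_0=x_0)=\mathbb E[\mathcal S\mid X_T=y],\qquad \mathcal S=\int_0^T\alpha_t'J_t^\top\sigma_t(X_t)^{-\top}\mathrm dB_t. \tag{1}$$

The weight $\alpha$ is free, subject to $\alpha_T-\alpha_0=I$. Those authors compare several choices and propose extending the method to manifolds.

**Exactness.** For Euclidean Brownian motion, the weight $\alpha_t=(t/T)I$ gives $\mathcal S=(X_T-x_0)/T$, and the conditional expectation in (1) can be dropped. For which other diffusions can a choice of weight achieve this?

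**Weights That See the Endpoint.** Formula (1) holds for each $y$ separately, and $X_T$ is known by the time $\mathcal S$ is computed. We may therefore use a different adapted weight for each endpoint. In this class there is exactly one candidate for a noiseless weight, built from the Jacobian of the conditioned flow.

**An Obstruction.** Near a point with two shortest routes to $y$, the conditioned flow separates neighbouring paths at a rate of order $(T-t)^{-2}$. The probability of remaining near that point decays at a rate of the same order. When the separation wins in mean square, every weight is noisy.

**Outline and Contributions.** Our main result is Theorem 2.1. To prove and apply it, we

- compute the variance of an arbitrary weight in Section 2.1,
- derive a spectral test for unavoidable variance in Section 2.2,
- construct noiseless weights in Section 2.3,
- give in Section 3 an unbiased target whose variance is controlled by the error of the current score estimate.

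Section 4 contains examples, and Appendix B discusses earlier work.

## 2. Theoretical Background and Main Result

Let $M$ be an $n$-dimensional manifold and $B$ a Brownian motion in $\mathbb R^N$. We study the Stratonovich equation

$$\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sigma_t(X_t)\circ\mathrm dB_t,\qquad X_0=x_0, \tag{2}$$

with smooth coefficients, in two settings.

**(A) Additive noise.** Here $M=\mathbb R^n$, the matrix $\sigma_t$ is invertible and independent of $x$, and $b$ and its derivatives are bounded. Any linear drift may be added, since a linear change of variables removes it. We write $a_t=\sigma_t\sigma_t^\top$.

**(R) Riemannian Brownian motion.** The coefficients do not depend on time, and the generator is $\frac12\Delta$ for a Riemannian metric. Either $M$ is closed (compact, connected and without boundary), or $M=\mathbb R^n$ with $b=0$ and $\sigma=I$ outside a compact set. The heat kernel is denoted by $p_\tau$.

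Fix $y\in M$ and put $\tau=T-t$. Let $h_t(x)$ be the density of $X_T$ at $y$ given $X_t=x$. The score is $u_t=\nabla\log h_t$, and we set $\theta_t=\sigma_t^\top u_t$. Unless stated otherwise, expectations refer to the law $\mathbb P^y$ conditioned on $X_T=y$. Under this law, $W=B-\int\theta_t(X_t)\,\mathrm dt$ is a Brownian motion and

$$\mathrm dX_t=(b_t+\sigma_t\theta_t)(X_t)\,\mathrm dt+\sigma_t(X_t)\circ\mathrm dW_t,\qquad t<T. \tag{3}$$

Let $J_t$ and $\bar J_t$ be the Jacobians of the flows of (2) and (3). Matrices carry the Hilbert–Schmidt norm.

A **weight** is a progressively measurable process $K_t:T_{x_0}M\to\mathbb R^N$, which may depend on $y$. Its **residual** and **target** are

$$V_t=J_t\Big(I-\int_0^tJ_s^{-1}\sigma_s(X_s)K_s\,\mathrm ds\Big),\qquad \mathcal S=\lim_{t\uparrow T}\int_0^tK_s^\top\mathrm dB_s .$$

It is **admissible** if this limit exists in $L^1$ and

$$\mathbb E\int_0^T|K_t|^2\,\mathrm dt<\infty,\qquad \mathbb E|V_t|^2=o(\tau)\quad\text{as }t\uparrow T. \tag{4}$$

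The target in (1) corresponds to $K_t=\sigma_t^{-1}J_t\alpha_t'^\top$ and $V_t=J_t(\alpha_T-\alpha_t)^\top$. Every adapted $\alpha$ with bounded derivative and $\alpha_T-\alpha_0=I$ is admissible (Appendix A.1). When $J$ and $J^{-1}$ are bounded, (4) says precisely that $K$ is square integrable and $V_T=0$.

The **variance floor** is
$$\mathcal V=\inf_{K\text{ admissible}}\mathbb E|\mathcal S-u_0(x_0)|^2 .$$
An admissible weight is **noiseless** if $\mathcal S=u_0(x_0)$ almost surely.

**Theorem 2.1.** *Let $x_0$ and $T$ be arbitrary. In setting (R), let (2) be any equation realising the Brownian motion.*

**(a)** *In setting (A), a noiseless weight exists for every $y$. A single weight is noiseless for almost every $y$ if and only if the drift in (3) has the form $A_tx+c_t(y)$.*

**(b)** *In setting (R), suppose that some point $z$ is joined to $y$ by exactly two minimal geodesics, along neither of which $z$ and $y$ are conjugate. If they meet at $z$ at an angle greater than*
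$$\omega_*=2\arcsin\frac{1+\sqrt{17}}{8}\approx79.6^\circ,$$
*then $\mathcal V>0$. For every closed manifold and every $y$, this hypothesis holds on a $C^\infty$-open and dense set of metrics.*

**(c)** *If $M$ is closed and a noiseless weight exists, then $\pi_1(M)=\pi_2(M)=0$.*

**(d)** *For compact rank-one symmetric spaces, the converse of (c) holds: a noiseless weight exists on $S^n$ for $n\ge3$, on $\mathbb HP^k$ and on $\mathbb OP^2$. On the remaining spaces $S^1$, $S^2$, $\mathbb RP^n$ and $\mathbb CP^k$, we have $\mathcal V>0$.*

**Remark 2.2 (Amortisation).** Let $K^y$ be admissible weights that are measurable in $y$ and continuous in time. Simulate (2) without conditioning, set $Y=X_T$, and form the sums $\sum_i(K^Y_{t_i})^\top(B_{t_{i+1}}-B_{t_i})$. Given $Y=y$, these approximate the target under $\mathbb P^y$, which is unbiased by Proposition 2.3. Thus $K^Y$ needs no Skorokhod correction, although it anticipates $B$. The same applies from any starting time.

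### 2.1. The Variance of a Weight

In both settings, with $d$ the distance on $M$,

$$h_t(x)\le C\tau^{-n/2}e^{-d(x,y)^2/C\tau},\qquad|\nabla^j\log h_t(x)|\le C\Big(\frac1{\sqrt\tau}+\frac{d(x,y)}\tau\Big)^j,\quad j=1,2; \tag{5}$$

see Appendices A.1 and A.2. For $t\ge T/2$, the density of $X_t$ under $\mathbb P^y$ is at most $Ch_t$. Up to any fixed $t<T$, the measure $\mathbb P^y$ is bounded by a multiple of the unconditioned law. Hence $d(X_t,y)/\sqrt\tau$ has Gaussian tails uniformly in $t$, and $\mathbb E|u_t(X_t)|^2\le C/\tau$.

**Proposition 2.3 (Variance identity).** *Let $K$ satisfy (4), and put $L_t=K_t+\nabla\theta_t(X_t)V_t$. If $\mathbb E\int_0^T|L_t|^2\mathrm dt<\infty$, then $K$ is admissible. For every admissible weight,*

$$\mathbb E\,\mathcal S=u_0(x_0),\qquad\mathbb E|\mathcal S-u_0(x_0)|^2=\mathbb E\int_0^T|L_t|^2\,\mathrm dt. \tag{6}$$

*Moreover,*

$$V_t=\bar J_t\Big(I-\int_0^t\bar J_s^{-1}\sigma_s(X_s)L_s\,\mathrm ds\Big). \tag{7}$$

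*Proof.* The backward equation for $h$ gives
$$\log h_t(X_t)=\log h_0(x_0)+\int_0^t\theta\cdot\mathrm dB-\tfrac12\int_0^t|\theta|^2\,\mathrm ds .$$
Differentiating along the flow of (2) yields $\mathrm d(J^\top u)=(\nabla\theta\,J)^\top\mathrm dW$. By the product rule, $\mathrm d(V^\top u)=(\nabla\theta\,V)^\top\mathrm dW-K^\top\theta\,\mathrm dt$. Consequently,

$$\int_0^tK^\top\mathrm dB=u_0(x_0)-V_t^\top u_t(X_t)+\int_0^tL^\top\mathrm dW .$$

The middle term tends to zero in $L^1$ by (4) and Cauchy–Schwarz. This proves the first assertion.

For $t<T$, the suprema of $|J|$, $|J^{-1}|$ and $|\nabla\theta(X)|$ over $[0,t]$ have all moments. Thus $\mathbb E(\int_0^t|L|^2)^{1/2}<\infty$, and the last integral is a true martingale. If $K$ is admissible, this martingale converges in $L^1$ to $\mathcal S-u_0(x_0)$. This gives (6), where the two sides of the second identity may both be infinite.

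Finally, substitute $\mathrm dB=\mathrm dW+\theta\,\mathrm dt$ in the equation for $V$. In coordinates,

$$\mathrm dV=\nabla(b+\sigma\theta)V\,\mathrm dt+(\nabla\sigma\,V)\circ\mathrm dW-\sigma L\,\mathrm dt. \tag{8}$$

Variation of constants gives (7). ∎

Setting $L=0$ gives the following criterion.

**Corollary 2.4.** *The only possible noiseless weight is $K^*_t=-\nabla\theta_t(X_t)\bar J_t$, whose residual is $\bar J_t$. It is noiseless if and only if*

$$\mathbb E\int_0^T|\nabla\theta_t(X_t)\bar J_t|^2\,\mathrm dt<\infty,\qquad\mathbb E|\bar J_t|^2=o(\tau). \tag{9}$$

### 2.2. The Cut Locus and a Spectral Test

Failure of (9) does not by itself prevent the variance from approaching zero. To exclude that, we magnify the heat kernel in setting (R). Let $z\ne y$ and $\ell=d(z,y)$. We say that $z$ has **profile** $H$ if

$$\frac{p_\tau(\exp_z\tau\xi,\,y)}{p_\tau(z,y)}\longrightarrow H(\xi)=\int e^{\xi\cdot v}\,\mu(\mathrm dv)\qquad\text{in }C^2_{\rm loc}(T_zM)\text{ as }\tau\downarrow0,$$

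where $\mu$ is a probability measure on $\{|v|=\ell\}$. Put $\Lambda=\nabla^2\log H$. For fields $R$ of symmetric matrices on $T_zM$, define

$$\mathcal HR=\tfrac12\Delta R-\tfrac12\ell^2R+\Lambda R+R\Lambda,\qquad\mathcal E(R)=\int\Big(2\operatorname{tr}(\Lambda R^2)-\tfrac12|\nabla R|^2-\tfrac12\ell^2|R|^2\Big)\mathrm d\xi .$$

Thus $\mathcal E$ is the quadratic form of the symmetric operator $\mathcal H$.

**Proposition 2.5 (Spectral test).** *If some point has a profile for which $\mathcal E(R)>0$ for a smooth, compactly supported $R$, then $\mathcal V>0$.*

**Lemma 2.6.** *The spectral test applies under the hypothesis of Theorem 2.1(b). It also applies on $S^2$ and $\mathbb CP^k$.*

**Lemma 2.7.** *On a closed manifold, the hypothesis of Theorem 2.1(b) is open and dense in the metric.*

The proofs are in Appendices A.3–A.5. Density holds because a farthest point from $y$ always has two minimal geodesics at an angle of at least $90^\circ$, which exceeds $\omega_*$.

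### 2.3. Noiseless Weights and Topology

**Proposition 2.8.** *Condition (9) holds in setting (A).*

**Proposition 2.9.** *Condition (9) holds on $S^n$ for $n\ge3$, on $\mathbb HP^k$ and on $\mathbb OP^2$.*

These are proved in Appendices A.2 and A.6. We can now prove the main result.

*Proof of Theorem 2.1.* **(a)** Existence follows from Proposition 2.8. If the drift in (3) is $A_tx+c_t(y)$, then neither $\bar J$ nor $\nabla\theta$ depends on $y$, so $K^*$ does not either.

Conversely, suppose one weight is noiseless for almost every $y$. The measures $\mathbb P^y$ are equivalent up to any $t<T$, and the residual is invertible. By Corollary 2.4 and continuity, $\nabla^2\log h^y_t(x)$ does not depend on $y$. Hence
$$\log(h_t^y/h_t^0)(x)=\eta_t^y\cdot x+\gamma_t^y .$$
Let $\beta$ be the drift of the bridge to $0$. The ratio $h^y/h^0$ is space-time harmonic for that bridge, so
$$\dot\eta_t^y\cdot x+\dot\gamma_t^y+\beta_t(x)\cdot\eta_t^y+\tfrac12|\eta_t^y|^2=0 .$$
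It remains to show that the vectors $\eta^y_t$ span $\mathbb R^n$. Then $\beta_t$ is affine, and the drift $\beta_t+a_t\eta_t^y$ has the stated form.

Suppose $e\ne0$ is orthogonal to all $\eta_t^y$. Then $h_t^y(x+se)/h_t^y(x)$ is independent of $y$, and it equals one because both densities integrate to one. The law of $X_T$ started from $(t,x+se)$ is then independent of $s$. This is impossible for bounded $b$.

**(b)** Combine Proposition 2.5 with Lemmas 2.6 and 2.7.

**(c)** Put $s=T/2$. Let $\bar X_{t|s}:M\to M$ be the flow of (3), and set $e_t(x)=\mathbb E|\nabla\bar X_{t|s}(x)|^2$. The flow property and independence of increments give
$$\mathbb E|\bar J_t|^2\ge\mathbb E\big[e_t(X_s)\,|\bar J_s^{-1}|^{-2}\big].$$

On $[0,s]$, the process $\log|\bar J^{-1}|$ has bounded coefficients against $\mathrm dt$ and $\mathrm dW$. Given $X_s=x$, the process $W$ is a Brownian motion plus a drift. By (5), applied to the bridge ending at $(s,x)$, the expected total variation of this drift is bounded uniformly in $x$. Jensen's inequality therefore bounds $\mathbb E[|\bar J_s^{-1}|^{-2}\mid X_s=x]$ below by a positive constant. The density of $X_s$ is also bounded below, so (9) implies
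$$\mathbb E\int_M|\nabla\bar X_{t|s}(x)|^2\,\mathrm dx\le C\,\mathbb E|\bar J_t|^2\longrightarrow0 .$$

Each $\bar X_{t|s}$ is homotopic to the identity. By a theorem of White (1986), the Dirichlet energy has infimum zero on the homotopy class of the identity of a closed manifold if and only if $\pi_1=\pi_2=0$.

**(d)** Existence is Proposition 2.9. On $S^1$ and $\mathbb RP^n$, a farthest point from $y$ satisfies (b) with angle $\pi$. On $S^2$ and $\mathbb CP^k$, apply Lemma 2.6 and Proposition 2.5. These last four families have $\pi_1\neq0$ or $\pi_2\neq0$. ∎

## 3. On the Choice of the Weight

### 3.1. Feedback from the Current Estimate

The weight $K^*$ involves the unknown score. In setting (A), we can substitute an estimate without creating bias.

**Proposition 3.1.** *In setting (A), let $\hat u_t(x;y)$ be continuously differentiable, with $a_t\nabla\hat u_t+I/\tau$ bounded. Define*
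$$\dot V_t=(\nabla b_t+a_t\nabla\hat u_t)(X_t)V_t,\quad V_0=I,\qquad K_t=-\sigma_t^\top\nabla\hat u_t(X_t)V_t .$$
*Then $K$ is admissible, its target is unbiased, and*
$$\mathbb E|\mathcal S-u_0(x_0)|^2\le C\int_0^T\Big(\frac{T-t}T\Big)^2\,\mathbb E\big|(\nabla\hat u_t-\nabla u_t)(X_t)\big|^2\,\mathrm dt .$$
*The constant depends on $\hat u$ only through the assumed bound.*

*Proof.* The process $V$ is the residual of $K$. Gronwall's inequality gives $|V_t|\le C\tau/T$, so $K$ is bounded and (4) holds. Moreover $L=\sigma^\top(\nabla u-\nabla\hat u)V$, which is square integrable by (5). Apply Proposition 2.3. ∎

An Euler approximation of the targets for all starting times takes one backward pass along an unconditioned path. Set $\mathcal S_T=0$ and $Y=X_T$, and iterate

$$\mathcal S_t=\mathcal S_{t+\delta t}+\delta t\,\nabla b_t(X_t)^\top\mathcal S_{t+\delta t}+\nabla\hat u_t(X_t;Y)^\top\big(\delta t\,a_t\mathcal S_{t+\delta t}-\sigma_t\,\delta B_t\big).$$

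Only vector–Jacobian products are needed. The targets are held fixed during the regression step.

### 3.2. Connections to Other Weights

Take $\sigma=I$. The choice $\hat u=(y-x)/\tau$ gives $K=J/T$, the "BEL average" of Pidstrigach et al. (2025). The choice $\hat u=(y-x)/\tau-b$ gives $V=(\tau/T)I$, their reparametrisation weight.

**Weights independent of the endpoint.** In setting (A), consider all weights that do not depend on $y$, are square integrable under the unconditioned law $\mathbb P$, and satisfy $V_T=0$. By Doob's inequality, each is admissible for almost every $y$. They form a closed affine subspace of $L^2(\mathrm dt\otimes\mathbb P)$, on which the variance averaged over $Y$ equals $\|K\|_{L^2}^2$ minus a constant. The minimum is therefore attained. By Theorem 2.1(a), it is strictly positive whenever the bridges are not Gaussian.

**Brownian motion.** For $n=T=1$, $b=0$ and deterministic $\alpha$, identity (6) gives the variance
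$$\int_0^1\Big(\alpha_t'-\frac{\alpha_1-\alpha_t}{1-t}\Big)^2\mathrm dt,$$
which vanishes for $\alpha_t=t$. The calculation in Lemma 3.1 of Pidstrigach et al. (2025) omits the cross term of this square, so the golden-ratio weight found there is not the minimiser.

## 4. Examples

**State-dependent noise in the plane.** Consider the Itô equation $\mathrm dX_t=s(X_t)\,\mathrm dB_t$ in $\mathbb R^2$. Let $s$ be smooth and positive, equal to $|x|$ on $e^{-2}\le|x|\le e^2$, and equal to one outside a compact set. This equation satisfies the assumptions of Pidstrigach et al. (2025).

The process is Brownian motion for the metric $s^{-2}|\mathrm dx|^2$, in which the annulus is the flat cylinder $[-2,2]\times S^1$. If $|\log|y||<0.4$, any path from $-y$ to $y$ that leaves the annulus is longer than $\pi$. The two half circles are thus the only minimal geodesics, and Theorem 2.1(b) gives $\mathcal V>0$.

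**Tori.** On a flat torus, take $z=y+\lambda/2$, where $\lambda$ is a shortest nonzero lattice vector. There are exactly two minimal geodesics, with opposite directions, so $\mathcal V>0$.

**Rotations.** With bi-invariant metrics, $SO(3)=\mathbb RP^3$ has a positive floor, while its double cover $SU(2)=S^3$ has a noiseless weight. By Theorem 2.1(b), arbitrarily small changes of the metric on $S^3$ create a positive floor.

## 5. Conclusion

Letting the weight depend on the endpoint removes all conditional variance from the BEL target in setting (A). For Riemannian Brownian motion, exactness is limited by the cut locus and by topology, and it fails for generic metrics on every closed manifold.

We do not claim that $\omega_*$ is sharp, and we have not quantified the floor or tested Proposition 3.1 numerically. The lower bounds concern weights that depend on the past and the endpoint. They do not cover general Skorokhod weights.

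## A. Proofs

### A.1. Heat Kernel Estimates and Admissibility

In setting (R) we use the following published results.

- **(H1)** The bounds (5) hold uniformly in $x$, $y$ and $0<\tau\le T$ (Sheu, 1991; Hsu, 1999; Hsu, 2002, Chapter 5).
- **(H2)** As $\tau\downarrow0$, $\tau\log p_\tau\to-d^2/2$ locally uniformly on $M\times M$ (Hsu, 2002, Chapter 5).
- **(H3)** Locally uniformly over pairs that are not in each other's cut locus, $\tau^{n/2}e^{d^2/2\tau}p_\tau$ converges to a smooth positive function (Molchanov, 1975).
- **(H4)** For $j=1,2$, $\tau\nabla^j\log p_\tau(\cdot,y)\to-\frac12\nabla^jd(\cdot,y)^2$ locally uniformly off the cut locus of $y$ (Malliavin and Stroock, 1996; Chen et al., 2023, Theorem 2.1).
- **(H5)** On a closed manifold with nonnegative sectional curvature and parallel Ricci tensor, $\nabla^2\log p_\tau\ge-I/\tau$ (Hamilton, 1993).

We check that the weights in (1) with bounded adapted $\alpha'$ are admissible. Put $Z_t=1+d(X_t,y)/\sqrt\tau$, which has uniformly Gaussian tails. Since $|u_t|\le C\tau^{-1/2}Z_t$, Jensen's inequality shows that $\int_0^T|u_t|\,\mathrm dt$ has all exponential moments.

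The process $\log|J_t|$ is a martingale with bounded bracket plus a term bounded by $C+C\int_0^T|u_t|\,\mathrm dt$. Hence all moments of $J_t$ are bounded uniformly in $t$. Now $|K_t|\le C|J_t|$, $|V_t|\le C\tau|J_t|$ and $|L_t|\le CZ_t^2|J_t|$, so Proposition 2.3 applies.

### A.2. Proof of Proposition 2.8

We need a Hessian bound that is subquadratic in space and integrable in time. Write $\Sigma_{s,r}=\int_s^ra_{r'}\,\mathrm dr'$ and $\rho=1+|x-y|$.

**Lemma A.1.** *In setting (A), the bounds (5) hold, and*
$$|\nabla u_t(x)+\Sigma_{t,T}^{-1}|\le C\min\{\rho^2,\ \rho^{4/3}\tau^{-2/3}\}.$$

*Proof.* Let $\mathbb Q$ be the law of the driftless Gaussian bridge $Z$ from $(t,x)$ to $(T,y)$, and let $\beta$ be its centred part. Write $\gamma$ for the driftless transition density between these points. By Girsanov's theorem,
$$h_t(x)=\gamma\,\mathbb E_{\mathbb Q}e^{\Phi(Z)},\qquad\Phi(Z)=\int_t^Ta_r^{-1}b_r(Z_r)\cdot\mathrm dZ_r-\tfrac12\int_t^T|\sigma_r^{-1}b_r(Z_r)|^2\,\mathrm dr .$$
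The true bridge has law $\tilde{\mathbb Q}\propto e^\Phi\mathbb Q$.

The drift of $Z$ under $\mathbb Q$ is $a_r\Sigma_{t,T}^{-1}(y-x)-a_r\Sigma_{r,T}^{-1}\beta_r$, and $\beta_r$ has variance $O(T-r)$. Thus, for $0<\delta\le\tau$ and adapted $|G|\le1$,

$$\Big|\int_t^{t+\delta}G\cdot\mathrm dZ\Big|\le C\frac{\delta\rho}\tau+\Xi,\qquad\text{where }\ \mathbb E_{\mathbb Q}e^{\Xi^2/C}\le2. \tag{10}$$

It follows that $\mathbb E_{\mathbb Q}e^\Phi\ge e^{-C\rho}$ and $\mathbb E_{\mathbb Q}e^{2\Phi}\le e^{C\rho}$. This gives the first bound in (5), and also $\mathrm{KL}(\tilde{\mathbb Q}\,|\,\mathbb Q)\le C\rho$. The entropy inequality then yields
$$\tilde{\mathbb E}\,\Xi^2\le C\rho,\qquad\tilde{\mathbb E}|\beta_{t+\delta}|^2\le C\delta\rho .$$

Fix a unit vector $e$ and put $P=\Sigma_{t,t+\delta}^{-1}$. Let $\lambda_r=\Sigma_{r,t+\delta}Pe$ for $r\le t+\delta$, and $\lambda_r=0$ afterwards. The Cameron–Martin formula gives
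$$h_t(x+\varepsilon e)=\gamma\,\mathbb E_{\mathbb Q}\exp\Big(\Phi(Z+\varepsilon\lambda)+\varepsilon\,e^\top P(Z_{t+\delta}-x)-\tfrac12\varepsilon^2e^\top Pe\Big).$$
Let $\Phi'$ and $\Phi''$ be the derivatives of $\Phi(Z+\varepsilon\lambda)$ at $\varepsilon=0$. Each is a bounded term plus a constant multiple of an integral as in (10). The same bounds hold for nearby $\varepsilon$ and justify differentiating under the expectation. We obtain
$$\partial_e^2\log h_t(x)=-e^\top Pe+\tilde{\mathbb E}\,\Phi''+\widetilde{\operatorname{Var}}\big(\Phi'+e^\top P\beta_{t+\delta}\big).$$

Take $\delta=\tau$, so that $\beta_{t+\delta}=0$. This gives the bound $C\rho^2$, and the first derivative gives $|u_t(x)-\Sigma_{t,T}^{-1}(y-x)|\le C\rho$. The rest of (5) follows.

If $\rho\tau\le1$, then $\rho^2\le\rho^{4/3}\tau^{-2/3}$. Otherwise take $\delta=\tau(\rho\tau)^{-1/3}$, which gives
$$|\nabla u_t+\Sigma_{t,T}^{-1}|\le C\Big(\frac\rho\delta+\frac{\delta^2\rho^2}{\tau^2}\Big)=2C\rho^{4/3}\tau^{-2/3}.\qquad∎$$

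Now $\dot{\bar J}=(\nabla b+a\nabla u)\bar J$ and $a_t\Sigma_{t,T}^{-1}=I/\tau+O(1)$. Put $\rho_*=1+\sup_t|X_t-y|$. The lemma and Gronwall's inequality give
$$|\bar J_t|\le C\tau\,e^{C\rho_*^{4/3}},\qquad|\nabla\theta_t\bar J_t|\le C\rho_*^2\,e^{C\rho_*^{4/3}} .$$
The bridge has a square-integrable density with respect to a Gaussian bridge, so $\rho_*$ has Gaussian tails. This proves (9). ∎

### A.3. Proof of Proposition 2.5

**A quadratic form that grows.** Choose a ball $\mathbb B\subset T_zM$ containing the support of $R$. The largest Dirichlet eigenvalue $\lambda$ of $\mathcal H$ on $\mathbb B$ is positive.

The map $R\mapsto(R^2)^{1/2}$ preserves $R^2$ and is 1-Lipschitz on symmetric matrices in the Hilbert–Schmidt norm. It therefore does not decrease $\mathcal E$. Hence $\lambda$ has an eigenfunction $R_1$ with positive semidefinite values.

Choose $\lambda'\in(0,\lambda)$ outside the Dirichlet spectrum, and solve
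$$(\mathcal H-\lambda')(HQ)=HI\ \text{ in }\mathbb B,\qquad Q=0\ \text{ on }\partial\mathbb B .$$
The solution is smooth up to the boundary. Since $\Delta H=\ell^2H$, the equation reads

$$\tfrac12\Delta Q+\nabla\log H\cdot\nabla Q+\Lambda Q+Q\Lambda=\lambda'Q+I. \tag{11}$$

Pairing with $R_1$ gives
$$(\lambda-\lambda')\int H\operatorname{tr}(R_1Q)=\int H\operatorname{tr}R_1>0 .$$
Thus $Q$ has a positive eigenvalue on a nonempty open set. Extend $Q$ by zero outside $\mathbb B$.

**A lower bound for every weight.** Let $K$ be admissible with finite variance, let $e$ be a unit vector, and put $v_t=V_te$. In normal coordinates at $z$, define
$$\xi_t=X_t/\tau,\qquad F_t=v_t^\top Q(\xi_t)v_t,$$
with $F_t=0$ outside the chart.

Uniformly for $\xi\in\overline{\mathbb B}$, the drift of $X$ is $\tau^{-1}(\nabla\log H+o(1))$, its Jacobian is $\tau^{-2}(\Lambda+o(1))$, and $\sigma\sigma^\top=I+o(1)$. Apply Itô's formula, using (8). The noise in $v$ and the time dependence of the scaling contribute only $O(\tau^{-1}|v|^2)$. By (11), the drift of $F$ while $\xi\in\mathbb B$ is
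$$\tau^{-2}\big(\lambda'F+(1+o(1))|v|^2\big)-2v^\top Q\sigma Le .$$
There is therefore a time $t_0\in(0,T)$, independent of $K$, after which this drift is at least $-C|L|^2$ whenever $F>0$.

On the event $\{F_{t_0}>0\}$, stop when $F$ first reaches zero. This happens no later than the exit of $\xi$ from $\mathbb B$. We may assume $v_{t_0}\in L^2$, by restricting to $\{|v_{t_0}|\le k\}$ and then letting $k\to\infty$. Up to any $t<T$, the stopped equation (8) has bounded coefficients and square-integrable forcing, so the martingale part of $F$ has mean zero. Hence
$$\mathbb E F_{t_0}^+\le C\,\mathbb E|V_t|^2+C\,\mathbb E\int_0^T|L|^2\,\mathrm ds .$$
Letting $t\uparrow T$ and using (4) and (6), we find

$$\mathbb E F_{t_0}^+\le C\,\mathbb E|\mathcal S-u_0(x_0)|^2. \tag{12}$$

**Positivity of the floor.** Suppose the variance tends to zero along a sequence of admissible weights. By (6) and (7), $V_{t_0}\to\bar J_{t_0}$ in probability. Fatou's lemma and (12) give
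$$e^\top\bar J_{t_0}^\top Q(\xi_{t_0})\bar J_{t_0}e\le0\quad\text{almost surely, for every }e.$$
Since $\bar J_{t_0}$ is invertible, $Q(\xi_{t_0})$ is almost surely negative semidefinite. But $X_{t_0}$ has a positive density, and $Q$ has a positive eigenvalue on an open set. This is a contradiction. ∎

### A.4. Proof of Lemma 2.6

**Identifying the profile.** Consider the law of the midpoint of the bridge from $z$ to $y$ in time $\tau$,
$$\mu_\tau(\mathrm dm)=\frac{p_{\tau/2}(z,m)\,p_{\tau/2}(m,y)}{p_\tau(z,y)}\,\mathrm dm .$$
By (H1) and (H2), it concentrates exponentially near the midpoints of minimal geodesics. These midpoints avoid the cut loci of $z$ and $y$.

Suppose $\mu_\tau$ converges weakly, and let $\mu$ be the image of the limit under $m\mapsto v=2\exp_z^{-1}m$. We have
$$\frac{p_{\tau+s\tau^2}(\exp_z\tau\xi,y)}{p_\tau(z,y)}=\int\frac{p_{\tau/2+s\tau^2}(\exp_z\tau\xi,m)}{p_{\tau/2}(z,m)}\,\mu_\tau(\mathrm dm).$$
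The part of the integral away from the midpoints is exponentially small, again by (H1) and (H2). Near the midpoints, (H3) shows that the integrand tends uniformly to $e^{\xi\cdot v+s|v|^2/2}$.

The left-hand side thus converges locally uniformly in $(s,\xi)$. It solves the heat equation of a rescaled metric, and these metrics converge smoothly to the Euclidean one. Interior parabolic estimates give convergence of all derivatives. Hence $z$ has the profile associated with $\mu$.

If $\Lambda$ depends only on the projection of $\xi$ to a subspace, it suffices to find a field of Sobolev class $W^{1,2}$ on that subspace with $\mathcal E>0$. Multiplying by a slowly varying cutoff and smoothing then gives the required $R$.

**Two geodesics.** In the absence of conjugacy, the two midpoints are nondegenerate minima of $d(z,\cdot)^2+d(\cdot,y)^2$. By (H3) and Laplace's method, $\mu_\tau$ converges, and $\mu$ has two atoms of positive mass.

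Let $\omega$ be the angle between the geodesics, and put $k=\ell\sin(\omega/2)$. After a rigid change of coordinates, $\Lambda=k^2\operatorname{sech}^2(k\xi_1)\,e_1e_1^\top$. Take
$$R=\operatorname{sech}^\nu(k\xi_1)\,e_1e_1^\top,\qquad\nu=\frac{\sqrt{17}-1}2,\quad\text{so that }\nu(\nu+1)=4 .$$
Since $(\operatorname{sech}^\nu)''=(\nu^2-\nu(\nu+1)\operatorname{sech}^2)\operatorname{sech}^\nu$, we get $\mathcal HR=\frac12(\nu^2k^2-\ell^2)R$. This eigenvalue is positive exactly when $\sin(\omega/2)>1/\nu$, that is, when $\omega>\omega_*$.

**A circle of geodesics.** On $S^2$ or $\mathbb CP^k$, take $z$ at maximal distance from $y$. The initial velocities of the minimal geodesics form a circle centred at the origin in a two-plane. Isometries fixing $z$ and $y$ rotate this circle and preserve $\mu_\tau$. Hence $\mu_\tau$ converges and $\mu$ is uniform.

On this plane, let $R_0=H^{-1}I_2$, which decays exponentially together with its derivatives. Using $\operatorname{tr}\Lambda=\ell^2-|\nabla\log H|^2$, we compute
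$$\mathcal HR_0=H^{-1}\big(2\Lambda-(\operatorname{tr}\Lambda)I_2\big).$$
This field is traceless, so $\mathcal E(R_0)=0$. It is not identically zero: otherwise the nonconstant radial function $\log H$ would be quadratic, whereas its gradient is bounded.

Choose a test field $R_1$ with $\langle R_1,\mathcal HR_0\rangle_{L^2}>0$. Then $\mathcal E(R_0+\varepsilon R_1)>0$ for small $\varepsilon>0$. ∎

### A.5. Proof of Lemma 2.7

Every metric on the circle satisfies the hypothesis, so assume $n\ge2$.

**Openness.** By the implicit function theorem, the two geodesics persist as nonconjugate geodesics from $x$ to $y$, for $x$ near $z$ and nearby metrics. By compactness, every minimal geodesic from such an $x$ is one of these two. The difference of their lengths has nonzero gradient at $z$. For a nearby metric it therefore vanishes at some point near $z$, where the angle still exceeds $\omega_*$.

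**Density.** Given a metric $g$, let $z$ maximise $d(\cdot,y)$, and let $\gamma_1$ be a minimal geodesic from $z$ to $y$. By first variation at a maximum (Berger's lemma), there is a minimal geodesic $\gamma_2$ from $z$ to $y$ with $\langle\dot\gamma_2(0),-\dot\gamma_1(0)\rangle\ge0$. Their angle is at least $\pi/2>\omega_*$.

Choose a smooth $\varphi\ge0$ that vanishes exactly on $\gamma_1\cup\gamma_2$ and equals $d(\cdot,\gamma_i)^2$ near the midpoint of each $\gamma_i$. For the metric $(1+\varepsilon\varphi)g$ with $\varepsilon>0$, these two curves are the only minimal geodesics from $z$ to $y$, and their angle is unchanged.

The index form of $\gamma_i$ was nonnegative, and it increases by a positive multiple of $\int\nabla^2\varphi(U,U)\,\mathrm ds\ge0$. Its previous null vectors were normal Jacobi fields $U$, and a nonzero Jacobi field cannot vanish on an arc. The new index form is therefore positive definite, so the endpoints are not conjugate. Let $\varepsilon\downarrow0$. ∎

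### A.6. Proof of Proposition 2.9

Rescale space and time so that the diameter is $\pi$. Let $c$ be the codimension of the cut locus. It equals $n$, $4$ and $8$ for $S^n$, $\mathbb HP^k$ and $\mathbb OP^2$ respectively, so $c\ge3$.

The function $\zeta=\cos d(\cdot,y)$ is smooth and satisfies $|\nabla\zeta|^2=1-\zeta^2$. Its Hessian has eigenvalues $-\zeta$ and $-(1+\zeta)/2$, with multiplicities $c$ and $n-c$. Hence
$$\nabla^2\zeta\le-\zeta I,\qquad\Delta\zeta=\kappa(\zeta):=c-\tfrac{n+c}2(1+\zeta).$$

Write $\log p_\tau(\cdot,y)=\phi(\tau,\zeta)$ and $\psi=\phi'$, where primes denote $\partial_\zeta$. The expansion in Jacobi polynomials shows that $\phi$ is smooth for $\zeta\in[-1,1]$. The heat equation becomes

$$2\partial_\tau\phi=(1-\zeta^2)(\psi'+\psi^2)+\kappa\psi. \tag{13}$$

**Step 1: $\psi\ge0$ and $\psi'\le0$.** First start the heat equation from the probability density proportional to $e^{j\zeta}$, for which both inequalities hold at time zero. For $k=1,2$, the function $\chi=\partial_\zeta^k\phi$ satisfies
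$$2\partial_\tau\chi=(1-\zeta^2)\chi''+\big(\kappa-2k\zeta+2(1-\zeta^2)\psi\big)\chi'+G_k\chi-2\psi^2\mathbf 1_{\{k=2\}},$$
with continuous $G_k$. At $\zeta=\pm1$, the second-order coefficient vanishes and the first-order coefficient points inwards. The weak maximum principle therefore preserves both inequalities. Letting $j\to\infty$ shows that the logarithm of the heat kernel is also nondecreasing and concave in $\zeta$.

Together with (H5), this gives

$$-I/\tau\le\nabla^2\log p_\tau=\psi\nabla^2\zeta+\psi'\,\nabla\zeta\otimes\nabla\zeta\le-\zeta\psi\,I. \tag{14}$$

**Step 2: bounds on $\psi$.** We first show that, uniformly in $x$,

$$2\tau^2\partial_\tau\log p_\tau(x,y)\to d(x,y)^2. \tag{15}$$

Since $2\partial_\tau\log p=\Delta\log p+|\nabla\log p|^2$, the left-hand side is bounded by (H1). By (H4) and homogeneity, (15) holds uniformly over pairs at distance at most $3\pi/4$.

Differentiating $p_\tau(x,y)=\int p_{\tau/2}(x,m)p_{\tau/2}(m,y)\,\mathrm dm$ expresses $\partial_\tau\log p_\tau(x,y)$ as the average, under the midpoint law, of
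$$\tfrac12\,\partial_s\big(\log p_s(x,m)+\log p_s(m,y)\big)\big|_{s=\tau/2}.$$
By (H2), both $d(x,m)$ and $d(m,y)$ concentrate at $d(x,y)/2\le\pi/2$, uniformly in $x$. This proves (15).

Now introduce
$$D=c^2\tau^2+2\pi^2(1+\zeta),\qquad q=\frac{c\tau}{\sqrt D},\qquad w=1-q^2,\qquad\Psi=\frac{c\tau^2}{\pi^2}\psi .$$
At $\zeta=-1$, equations (13) and (15) give $\Psi\to1$. At $\zeta=1$, (H4) gives $\tau\psi\to1$. Also $\sqrt{1-\zeta^2}\,\psi\le C/\tau$ by (H1). Since $\psi$ is nonincreasing in $\zeta$, it follows that, uniformly as $\tau\to0$,

$$\Psi\le1+o(1),\qquad\frac{1-o(1)}\tau\le\psi\le\frac C{\tau\sqrt D}. \tag{16}$$

Step 1 and (13) give $2\partial_\tau\phi\le2(1+\zeta)\psi^2+c\psi$. As $D\to0$, (15) turns this into
$$1-o(1)\le\frac w{q^2}\Psi^2+\Psi\le\Big(\frac\Psi q\Big)^2+\frac14 .$$
Since $\sqrt3/2>5/6$, we conclude that

$$\Psi\ge\tfrac56\,q\qquad\text{for small }D. \tag{17}$$

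**Step 3: a Lyapunov function.** Let $v=\bar Je$ for a unit vector $e$. From (3),
$$\mathrm d|v|^2=2\nabla^2\log p_\tau(v,v)\,\mathrm dt+O(|v|^2)\,\mathrm dt+O(|v|^2)\cdot\mathrm dW .$$
Put $f=\tau^{-3/2}D^{-3}$. Then
$$f'/f=-6\pi^2/D,\qquad f''/f=48\pi^4/D^2,\qquad|\nabla\log f|\le CD^{-1/2}.$$
By Itô's formula and (14), the drift of $f|v|^2$ is at most $\Gamma f|v|^2$, where
$$\Gamma=\frac{3/2+6q^2}\tau+\frac{3\pi^2(8w-c)}D-\psi\big(2\zeta+3(1-\zeta)w\big)+\frac C{\sqrt D}.$$
We claim that, for some $\eta>0$ and all small $\tau$,

$$\Gamma\le-\frac\eta{\tau\sqrt D}. \tag{18}$$

Consider first the limit $D\to0$. Using $c\ge3$, together with $\Psi\le Cq$ from (16) and $\tau=q\sqrt D/c$, we get
$$\frac{c\tau^2}{\pi^2}\Gamma\le q^2(8w-3)+\Psi(2-6w)+o(q).$$

If $w\le1/3$, then (16) bounds the right-hand side by
$$-(1-5w+8w^2)+o(1)\le-\tfrac7{32}+o(1).$$

If $w\ge1/3$, then (17) bounds it by $q\,(g(w)+o(1))$, where
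$$g(w)=\sqrt{1-w}\,(8w-3)-(5w-\tfrac53).$$
On $[1/3,3/8]$, the two summands of $g$ are nonpositive and do not vanish together. On $[3/8,1]$, the inequality $\sqrt{1-w}\le(13-9w)/12$ gives
$$12\,g(w)\le-72w^2+71w-19<0,$$
because $71^2<4\cdot72\cdot19$. Thus $g$ has a negative maximum on $[1/3,1]$. This proves (18) for $D\le D_0$, for some $D_0>0$.

For $D\ge D_0$ we have $w=1-O(\tau^2)$, so
$$2\zeta+3(1-\zeta)w=3-\zeta+O(\tau^2)\ge2-O(\tau^2).$$
By (16), $\Gamma\le(-\frac12+o(1))/\tau$. This completes the proof of (18).

**Step 4: integrability.** Choose $t_0<T$ so that (18) holds on $[t_0,T)$. Localisation and Fatou's lemma give
$$\mathbb E\big[f|v_t|^2\big]+\eta\,\mathbb E\int_{t_0}^t\frac{f|v_s|^2}{(T-s)\sqrt D}\,\mathrm ds\le\mathbb E\big[f|v_{t_0}|^2\big]<\infty .$$
Since $D$ is bounded, the first term yields $\mathbb E|\bar J_t|^2=O(\tau^{3/2})$. By (14), (16) and (H1),
$$|\nabla\theta|^2\le\frac C{\tau^2D}\le\frac{C'f}{\tau\sqrt D}.$$
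The second term therefore controls the integral in (9) over $[t_0,T)$. On $[0,t_0]$ all coefficients are bounded, so (9) holds. ∎

## B. Related Work

**BEL weights.** The formula is due to Bismut (1984) and Elworthy and Li (1994). Adapted weights appear in Thalmaier (1997), and integration by parts under the bridge law in Driver (1994). Proposition 2.3 uses the martingale argument behind such formulae. Fournié et al. (2001) observe that the score has minimal variance among all unbiased weights. Theorem 2.1 addresses whether a BEL integral can attain it.

**Variance reduction.** Pidstrigach et al. (2025) study the choice of $\alpha$ analytically for Brownian motion and numerically for other diffusions. Domingo-Enrich et al. (2024) learn reparametrisation matrices, and Ni (2025) damps the Jacobian by an adapted scalar schedule. Blessing et al. (2026) and Noble et al. (2026) optimise control variates for related regression losses. To our knowledge, neither the exactness results nor the lower bounds of Theorem 2.1 have appeared before.

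The idea of an estimator whose noise vanishes at the solution is that of "sticking the landing" (Roeder et al., 2017). Its adjoint versions in stochastic control use a differentiable terminal cost and controlled trajectories (Domingo-Enrich, 2024). Proposition 3.1 treats a Dirac reward, uses unconditioned trajectories, and is unbiased for every estimate it admits. Its drift $b+a\hat u$ is a guided proposal of the kind studied by Delyon and Hu (2006).

**Anticipating weights.** Morimoto (2026) constructs Skorokhod targets for marginal scores on manifolds, including $S^2$ and $SO(3)$. These generally require second derivatives of the simulation map. Mirafzali and Marinescu (2026, Section 4.4) list variance minimisation over Skorokhod weights as an open problem. That class differs from the one studied here.

**Geometry.** Transport damped by $\nabla^2\log p$ occurs in Clark–Ocone formulae on loop space (Gong and Ma, 1998; Aida, 2000). The description of this Hessian at the cut locus through measures on minimal geodesics is due to Malliavin and Stroock (1996) and Neel and Stroock (2004), and it underlies Appendix A.4. The idea that moment stability of a stochastic flow forces homotopy groups to vanish is due to Elworthy and Rosenberg (1996). Theorem 2.1(c) applies it to the bridge flow through White's theorem.
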